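# NP-hard and PPADS-complete Linear Complementarity Problems Solved by the Lemke Algorithm

Claude

*Autonomous unpublished manuscript*

#### Abstract

Adler and Verma place a class of linear complementarity problems in PPAD whenever every secondary ray of the Lemke algorithm implies that there is no solution. We show, under standard complexity assumptions, that this hypothesis cannot be relaxed to the success of the algorithm itself. Finding a solution is NP-hard under the promise that the matrix is semimonotone and that the algorithm, with the all-ones covering vector, finds a solution for every right-hand side. This problem is therefore not in PPAD unless NP = coNP. When success is promised for every right-hand side and every positive covering vector, we prove the weaker bound of PPADS-hardness, by exhibiting a PPADS-complete class of such problems.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem is

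$$\mathbf{LCP}(q,M):\qquad\text{find } z\ge0 \text{ such that } w=Mz+q\ge 0,\quad z^Tw=0 .$$

Its solution set is $\mathbf{SOL}(q,M)$. For a class of matrices $\mathbf Y$, the problem $\mathbf Y$-**LCP** is to find a solution or show that none exists, given rational data and the promise that $M\in\mathbf Y$.

The general problem is NP-complete [5], but problems that the Lemke algorithm solves have long been regarded as easier. Adler and Verma [1] made this view precise. They call $\mathbf Y$ *Lemke processable* if, for its members, the existence of a secondary ray implies $\mathbf{SOL}(q,M)=\emptyset$. In that case $\mathbf Y$-**LCP** is in PPAD [1, Theorem 3.1]. If $\mathbf Y$ also lies in the semimonotone class $\mathbf{E_0}$, the problem can be solved through a small perturbation of the diagonal [1, Theorem 4.3]. They conjecture that membership in PPAD extends to all of $\mathbf{E_0}\cap\mathbf{Q_0}$.

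Their hypothesis concerns every secondary ray, including those that the algorithm never reaches. A later paper [2] distinguishes the problems that the algorithm resolves from those whose membership in PPAD it verifies. We ask how large this gap is.

Let $\mathbf{Lem}(d)$ be the class of matrices for which the algorithm with covering vector $d$ finds a solution for **every** $q$. Let $\mathbf{Lem}=\bigcap_{d>0}\mathbf{Lem}(d)$, and let $e$ be the all-ones vector. We prove two lower bounds.

1. $(\mathbf{E_0}\cap\mathbf{Lem}(e))$-**LCP** is NP-hard (Theorem 4.7). Unless NP = coNP, the conjecture of [1] therefore fails even on matrices for which the algorithm with $d=e$ always succeeds.
2. There is a class $\mathbf O\subseteq\mathbf{E_0}\cap\mathbf{Lem}$ for which $\mathbf O$-**LCP** is PPADS-complete (Theorem 5.3).

We do not know whether NP-hardness holds for $\mathbf{E_0}\cap\mathbf{Lem}$.

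The first bound is the main result. Earlier NP-hardness results for $\mathbf{P_0}$ and copositive matrices (see [1]) give no guarantee that the algorithm succeeds. Goldberg, Papadimitriou and Savani [8] showed that the particular equilibria found by the Lemke–Howson algorithm are PSPACE-hard to compute, whereas our bound applies to finding any solution. The difficulty here is the quantifier over $q$. An arbitrary right-hand side can corrupt every gate of a computation encoded in $M$, and the algorithm must still succeed.

The closest work to the second bound is that of Kontogiannis, Panageas, Pollatos and Yan [12], who proved that finding a Nash equilibrium of positive index is PPADS-complete. Our hardness also comes from the sign of an index. The additional requirement is that one matrix work for all $q$ and $d$.

Sections 2 and 3 review the complexity classes and the algorithm. Sections 4 and 5 prove the two bounds, and Section 6 discusses their consequences for perturbation. The matrix classes are defined in Appendix A.

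## 2 The Complexity Classes PPAD and PPADS

Consider a directed graph in which all in-degrees and out-degrees are at most one. The graph is described by predecessor and successor circuits, and one source is given. PPAD consists of the search problems reducible to finding a sink or another source [15]. PPADS consists of those reducible to finding a sink [3]. Thus PPAD ⊆ PPADS, and the inclusion is strict relative to an oracle [3]. Both lie in TFNP, the class of total search problems whose solutions can be checked in polynomial time.

We say that a promise problem belongs to one of these classes if it has a polynomial-time reduction to a member of the class that is correct whenever the promise holds.

## 3 The Lemke Algorithm

For $d>0$, let

$$\mathcal E(d,q,M)=\{(z,z_0)\ge0 \mid w=q+dz_0+Mz\ge0,\ z^Tw=0\}.$$

Its unbounded edge with $z=0$ is the *primary ray*. All other unbounded edges are *secondary rays*.

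Call $q$ *generic* if it is not a linear combination of fewer than $n$ columns of $[I,-M,-d]$. Ties are broken lexicographically, so success need only be proved for generic $q$ (Appendix B). For such $q$ we use two standard facts [6, Section 4.4].

**(L1)** The algorithm traverses the whole connected component of $\mathcal E$ that contains the primary ray. This component is a polygonal path. Either it ends at a point with $z_0=0$, which gives a solution, or $z_0>0$ throughout and it ends in a secondary ray.

**(L2)** At a point of $\mathcal E$ with $z_0>0$, at most one index satisfies $z_i=w_i=0$.

For a positive diagonal matrix $D$ we have $\mathcal E(Dd,Dq,DM)=\mathcal E(d,q,M)$. Row scaling also preserves semimonotonicity and genericity. A construction for one covering vector therefore transfers to any other prescribed one.

## 4 NP-hard LCP Problems with a Fixed Covering Vector

A *network* is a sequence of *gates*. Each gate is the positive part of its *argument*, an affine function of the inputs and earlier gates. A gate $y=x^+$ is equivalent to the complementarity condition $0\le y\perp y-x\ge0$. This correspondence between networks and LCPs was used by Mehta [14].

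Let $\varphi$ be a 3-CNF formula with variables $X_1,\dots,X_\nu$ and $\mu$ clauses. We enumerate assignments by repeatedly folding an interval, a familiar device (see [16]). For inputs $s,\theta$, put $\xi_0=\theta$ and

$$p_k=(2\xi_k-s)^+,\qquad \xi_{k+1}=3\xi_k-3p_k\qquad(k=0,\dots,\nu).$$

Give $X_k$ the value $p_k$, and give $\neg X_k$ the value $p_k-2\xi_k+s=(s-2\xi_k)^+$. Let $V_j$ be the sum of the values of the literals in clause $j$, and put

$$D_j=(2\theta-s-3V_j)^+,\qquad o=\Big(2\theta-s-\sum_jD_j\Big)^+ .$$

List these $m=\nu+\mu+2$ gates as $y_1,\dots,y_m$, with $y_m=o$. Eliminating the $\xi_k$ and $V_j$ gives

$$y=(Ay-hs+g\theta)^+,$$

where the data are integers, $A$ is strictly lower triangular, and $h\ge e$. Let $\Phi(b)$ denote the unique solution of $y=(Ay+b)^+$. The map $\Phi$ is positively homogeneous.

**Lemma 4.1**

(i) If $\Phi(g\theta-hs)_m>0$, then setting $X_k$ true exactly when $p_k>0$ satisfies $\varphi$.

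(ii) If $\varphi$ is satisfiable, then $\Phi(g\bar\theta-h)_m\ge1/3$ for some $\bar\theta\in[0,1]$.

#### Proof

(i) If $o>0$, then $D_j<2\theta-s$, and hence $V_j>0$, for every $j$. A literal of positive value is true under the stated assignment.

(ii) Extend a satisfying assignment by declaring $X_0$ true, and take $s=1$. Starting with $\xi_{\nu+1}=0$, put $\xi_k=1-\xi_{k+1}/3$ if $X_k$ is true and $\xi_k=\xi_{k+1}/3$ otherwise. These are the values generated by $\bar\theta=\xi_0\in[2/3,1]$. Every true literal has value at least $1/3$. Thus all $D_j$ vanish and $o=2\bar\theta-1\ge1/3$. ∎

Let $a\ge1$ be the largest absolute entry of $A,g,h$, and define

$$L=a(1+a)^m,\qquad R=16L,\qquad K=24L^2R^m,\qquad \varepsilon=\frac1{2K(2m+1)}.$$

These numbers have polynomial bit length, and $L\ge1+am$. By induction on the gates,

$$\|\Phi(b)-\Phi(b')\|_\infty\le (L/a)\,\|b-b'\|_\infty. \tag{1}$$

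We now define the LCP. Its variables, in order, are $r,\theta,s,y_1,\dots,y_m$, followed by $u_j,v_j,x_j,\kappa_j,\lambda_j$ for $j=1,2$. Put $\pi=(R,R^2,\dots,R^m)^T$ and introduce the linear forms

$$T=\sum_{j=1}^2(\kappa_j+\lambda_j),\qquad \tau=r-z_0-T,\qquad \rho=\tau-s-\theta,\qquad Y=\sum_{i=1}^mR^{-i}y_i,$$

$$\begin{aligned}
\psi&=3\rho/\varepsilon-s+\theta-24y_m,\\
f_1&=\varepsilon\big((m-\tfrac12)\rho-Y+s+\theta\big),\\
f_2&=\rho/2+\varepsilon(K\theta-KY-s).
\end{aligned}$$

The rows of the LCP are as follows.

| Variable | Corresponding entry of $w-q$ |
|---|---|
| $r$ | $r-\tau$ |
| $\theta$ | $\theta-\tau$ |
| $s$ | $s+\theta-\tau$ |
| $y$ | $y-Ay-\pi\rho+hs-g\theta$ |
| $u_j$ | $u_j+v_j-(\tau+\psi+f_j)$ |
| $v_j$ | $u_j+x_j-(\tau+\psi)$ |
| $x_j$ | $u_j-\tau$ |
| $\kappa_j$ | $\kappa_j+x_j-\tau$ |
| $\lambda_j$ | $\lambda_j+8u_j/\varepsilon-v_j-x_j-\tau$ |

Expanding every form except $\tau$ gives $w=q+Nz-d\tau$ with $d>0$. The matrix $N$ is block lower triangular, and each diagonal block is either $(1)$ or

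$$C=\begin{pmatrix}1&1&0\\1&0&1\\1&0&0\end{pmatrix}.$$

Expanding $\tau$ gives $w=q+dz_0+Mz$, where

$$Mz=Nz+d\,(T-r). \tag{2}$$

This defines the matrix $M$ and the covering vector $d$.

**Lemma 4.2** Both $N$ and $M$ are semimonotone.

#### Proof

Let $0\ne z\ge0$. Choose $z_i>0$ in the first block on which $z$ is nonzero. The diagonal blocks are nonnegative, so $(Nz)_i\ge0$. If $r=0$, then $Mz\ge Nz$ and the same index works for $M$. If $r>0$, use $(Mz)_r=T\ge0$. ∎

Fix an arbitrary $q$. Put $t_2=q_\theta$, $t_1=\min(q_s,q_\theta)$ and $B=t_2-t_1$. On $\mathcal E$, complementarity gives

$$r=(\tau-q_r)^+,\quad \theta=(\tau-t_2)^+,\quad s=(\min(\tau,t_2)-t_1)^+,\quad \rho=\min(\tau,t_1),$$

$$y=\Phi(\pi\rho-hs+g\theta-q_y),\qquad z_0=\max(-q_r,-\tau)-T. \tag{3}$$

We may therefore regard $y,Y,\psi,f_1,f_2$ as continuous piecewise linear functions of $\tau\in\mathbb R$. Call $\tau<t_1$ Phase I, $t_1<\tau<t_2$ Phase II, and $\tau>t_2$ Phase III. In these phases $\rho$, $s$ and $\theta$, respectively, grow at unit rate while the other two are constant. Derivatives below are taken away from breakpoints.

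**Lemma 4.3**

(i) In Phase I, the argument of gate $i$ has derivative $R^i(1+\eta_i)$ with $|\eta_i|\le1/(4m)$. In particular, $y$ is nondecreasing there and $0\le Y'\le m+1/4$.

(ii) In Phase II, $Y$ is nonincreasing.

(iii) We have $f_1'\le-\varepsilon/4$ on the part of Phase I where $y>0$, and $f_1'>0$ elsewhere. We have $f_2'=-\varepsilon$ on the part of Phase II where $Y=0$, and $f_2'>0$ elsewhere. Everywhere $|f_1'|,|f_2'|\le1$.

#### Proof

(i) Inductively, $0\le y_k'\le2R^k$ for $k<i$. The earlier gates thus change the derivative $R^i$ by at most $4aR^{i-1}\le R^i/(4m)$.

(ii) In Phases II and III, (1) gives $|y_i'|\le L$, so $|Y'|\le L/(R-1)\le1/2$. Suppose that $Y>0$ at a point of Phase II, and let $i$ be the first positive gate. Then $y_i'=-h_i\le-1$, and

$$Y'\le-R^{-i}\Big(1-\frac L{R-1}\Big)\le-\tfrac12R^{-m}.$$

(iii) In Phase I, part (i) gives $Y'\ge m-1/4$ when all gates are positive and $Y'\le m-3/4$ otherwise. Substitute these bounds, and those just obtained for Phases II and III, into the definitions of $f_1$ and $f_2$. ∎

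Now consider one copy of $C$, dropping the index $j$ from its variables. Its conditions are

$$0\le u\perp u+v-\alpha\ge0,\qquad 0\le v\perp u+x-\beta\ge0,\qquad 0\le x\perp u-\gamma\ge0, \tag{4}$$

where

$$\alpha=\tau+\psi+f_j-q_u,\qquad \beta=\tau+\psi-q_v,\qquad \gamma=\tau-q_x .$$

The purpose of this block is to force a detour. To reach a secondary ray, the path must turn back in $\tau$ at a point where $\alpha=\beta$, and turn forward again where $\beta=\gamma$. This yields inequalities from which the arbitrary constants $q_u,q_v,q_x$ cancel.

**Lemma 4.4** Suppose that $q$ is generic and the algorithm with covering vector $d$ ends in a secondary ray. Then, for each $j\in\{1,2\}$, there are $\tau_1<\tau_2$ (depending on $j$) such that

$$f_j(\tau_2)<f_j(\tau_1)\qquad\text{and}\qquad\psi(\tau)\ge\psi(\tau_1)\ \text{ for all }\tau\ge\tau_1. \tag{5}$$

#### Proof

Let $\Gamma$ be the path of the algorithm.

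*Step 1: on the final ray, $\tau\to\infty$ and $x\to\infty$.* All variables are affine along the ray.

If $\tau\to-\infty$, then eventually $q-d\tau>0$. Since $N$ is semimonotone, this forces $z=0$, so the ray is primary.

If $\tau$ is constant, then so are $r,\theta,s,y$. By (3) and $z_0>0$, both $T$ and $z_0$ are bounded. In each block, (4) gives $u\le\alpha^+$, and the row of $\lambda$ then bounds $v+x$. This is impossible on a ray.

Hence $\tau\to\infty$. By (3), $T$ is bounded, and the row of $\kappa$ forces $x\to\infty$.

*Step 2: at every point of $\Gamma$,*

$$u=\gamma\ \Rightarrow\ v>0,\qquad\qquad u+x=\beta\ \Rightarrow\ u>0. \tag{6}$$

If $u=\gamma$ and $v=0$, then $x$ can increase indefinitely without violating (4). If $u+x=\beta$ and $u=0$, the same holds for $v$. During this increase, recompute $\kappa,\lambda$ from their rows and $z_0$ from (3), keeping $\tau$ and all other variables fixed. Then $\lambda\to\infty$, so we obtain a continuous curve in $\mathcal E$ from $\Gamma$ to a point with $z_0=0$. This contradicts (L1) and proves (6). In particular, on $\Gamma$,

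$$x>0\ \Rightarrow\ v>0\ \Rightarrow\ u>0\ \Rightarrow\ u+v=\alpha.$$

*Step 3: the choice of $\tau_1$.* Let $P_1$ be the last point of $\Gamma$ with $x=0$, and let $\tau_1$ be its value of $\tau$. After $P_1$ we have $u=\gamma$ and $x=\beta-\gamma>0$. By continuity and (6), at $P_1$ we have $u,v>0$ and

$$\alpha(\tau_1)>\beta(\tau_1)=\gamma(\tau_1).$$

Thus $\tau$ never returns to $\tau_1$. Since it tends to infinity, $\beta-\gamma>0$ on all of $(\tau_1,\infty)$. As $\beta-\gamma$ differs from $\psi$ by a constant, the second part of (5) follows.

At $P_1$ both $x$ and its complement vanish. By (L2), no other pair does, so $\theta,s,y$ are affine in $\tau$ near $\tau_1$. The same is then true of $\beta-\gamma$, which must be negative immediately to the left of $\tau_1$.

*Step 4: the choice of $\tau_2$.* Let $P_2$ be the last point of $\Gamma$ with $v=0$, and let $\tau_2$ be its value of $\tau$. This point precedes $P_1$. From $P_2$ onward $u+x=\beta$, so $\beta-\gamma=x+(u-\gamma)\ge0$. By Step 3, this part of the path cannot approach $\tau_1$ from the left. Hence $\tau_2\ge\tau_1$.

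At $P_2$, (6) gives $x=0$ and $u>0$, so $\alpha=u=\beta$. Therefore

$$(\alpha-\beta)(\tau_2)=0<(\alpha-\beta)(\tau_1).$$

It follows that $\tau_2>\tau_1$ and $f_j(\tau_2)<f_j(\tau_1)$. ∎

The next proof shows that (5) forces the errors introduced by $q$ to be small compared with $B$. The network then detects any satisfying assignment.

**Lemma 4.5** If $\varphi$ is satisfiable, then $M\in\mathbf{Lem}(d)$.

#### Proof

Suppose that the algorithm ends in a secondary ray for some generic $q$.

Apply Lemma 4.4 with $j=1$. Since $f_1$ decreases somewhere, Lemma 4.3 gives $y>0$ somewhere in Phase I, and hence $y(t_1)>0$. Put $b=\pi t_1-q_y$. Then $b=(I-A)y(t_1)$, so

$$\|b\|_\infty\le LR^m\,Y(t_1). \tag{7}$$

Now take $\tau_1,\tau_2$ from Lemma 4.4 with $j=2$. By Lemma 4.3, $B>0$ and $Y(t_2)=0$. Moreover, $f_2$ decreases on a single interval ending at $t_2$ and increases elsewhere. Consequently $\tau_1<t_2$ and $f_2(t_2)<f_2(\tau_1)$. With $\Delta\rho=t_1-\rho(\tau_1)$ and $\Delta s=B-s(\tau_1)$, the latter inequality reads

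$$Z:=\frac{\Delta\rho}{2\varepsilon}+KY(\tau_1)<\Delta s. \tag{8}$$

Since $24y_m\le KY$, the inequality $\psi(t_2)\ge\psi(\tau_1)$ gives

$$\frac{3\Delta\rho}{\varepsilon}+KY(\tau_1)\ge\Delta s .$$

Comparison with (8) shows that $\Delta\rho>0$. Thus $\tau_1<t_1$ and $\Delta s=B$. By Lemma 4.3(i),

$$Y(t_1)\le Y(\tau_1)+(2m+1)\Delta\rho=Z/K<B/K.$$

Together with (7), this gives $\|b\|_\infty<B/(24L)$.

Take $\bar\theta$ from Lemma 4.1 and put $\bar\tau=t_2+B\bar\theta$. Then $y(\bar\tau)=\Phi(b+B(g\bar\theta-h))$. Homogeneity and (1) give $y_m(\bar\tau)\ge B/3-B/24>B/4$. Hence

$$\psi(\bar\tau)-\psi(\tau_1)=\frac{3\Delta\rho}{\varepsilon}+24y_m(\tau_1)-B(1-\bar\theta)-24y_m(\bar\tau)\le6Z-6B<0,$$

contradicting (5). ∎

It remains to choose a right-hand side whose solutions all reveal satisfying assignments. Let $\delta=\varepsilon^2/12$, and set

$$q^*_r=-\delta,\quad q^*_\theta=1,\quad q^*_s=0,\quad q^*_y=-\varepsilon\pi,\quad q^*_{\kappa_j}=j-1,\quad q^*_{\lambda_j}=1.$$

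Then $t_1=0$ and $t_2=1$. Also $y=0$ for $\tau\le-\varepsilon$, and $y>0$ for $-\varepsilon<\tau\le0$. Choose the other six entries so that, in both blocks,

$$\gamma(-\varepsilon)=0,\qquad\beta(-\varepsilon)=-\delta/2,\qquad\alpha(-\varepsilon)=\delta/2.$$

Thus $\gamma=\tau+\varepsilon$, and

$$G:=\beta-\gamma=\psi-\psi(-\varepsilon)-\delta/2,\qquad F_j:=\alpha-\beta=f_j-f_j(-\varepsilon)+\delta.$$

Lemma 4.3 gives $F_1(0)\le\delta-\varepsilon^2/4=-2\delta$. Direct substitution gives $F_2(1)\le\delta-\varepsilon/2\le-2\delta$. Since $|F_j'|\le1$,

$$F_j<0\quad\text{on }[\,j-1,\ j-1+2\delta). \tag{9}$$

**Lemma 4.6** The coordinates $s,\theta$ of every $z\in\mathbf{SOL}(q^*,M)$ satisfy $\Phi(g\theta-hs)_m>0$.

#### Proof

Suppose instead that $\Phi(g\theta-hs)_m=0$. Since $z_0=0$, we have $\tau=r-T$ and

$$0\le r\perp T-\delta\ge0. \tag{10}$$

*Case 1: $\tau\le-\varepsilon$.* In each block $\beta<\gamma\le0$, so $v=0$. If $x>0$, then $u=\gamma=0$ and $\tau=-\varepsilon$, which violates $u+v\ge\alpha=\delta/2$. Thus $x=0$, and the last two rows give $\kappa=\lambda=0$. Hence $T=0$, contradicting (10).

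*Case 2: $\tau>-\varepsilon$.* Here $\gamma=\rho+\varepsilon+s+\theta>0$. We claim that

$$\gamma\le\psi(\tau)-\psi(-\varepsilon)\le3\gamma/\varepsilon. \tag{11}$$

The middle term equals $3(\rho+\varepsilon)/\varepsilon-s+\theta-24y_m$, which gives the upper bound. For $\tau\le0$, the lower bound follows from $y_m\le2R^m\gamma$. For $\tau>0$ we have $y=\Phi(\varepsilon\pi+g\theta-hs)$, so (1) and our supposition give $y_m\le L\varepsilon R^m\le1/48$. As $s\le1$, the middle term is then at least $3/2+\theta\ge\gamma$.

Consider block $j$. Since $u\ge\gamma>0$, we have $u+v=\alpha$. By (11) and $|F_j-\delta|\le\gamma$,

$$0<\delta/2\le\alpha-\gamma\le\delta+\gamma+3\gamma/\varepsilon .$$

If $x>0$, it follows that $u=\gamma$, $v>0$ and $x=G$. In all cases, therefore, $v\le\alpha-\gamma$ and $x\le3\gamma/\varepsilon$. Hence

$$\tau+v+x\le\delta+2\gamma+6\gamma/\varepsilon\le1+8u/\varepsilon,$$

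and $\lambda=0$.

Finally, $\kappa=(\tau-(j-1)-x)^+$. If $x>0$, then $x=G\ge\gamma-\delta/2>\tau$, so $\kappa=0$. If $x=0$, then $\beta\le u\le\alpha$, so $F_j(\tau)\ge0$. By (9), either $\kappa=0$ or $\kappa\ge2\delta$.

Thus either $T=0$, or else $T\ge2\delta$ and $\tau>0$, in which case $r>0$. Both alternatives contradict (10). ∎

Dividing row $i$ of $M$ and $q^*$ by $d_i$, and combining Lemmas 4.1, 4.2, 4.5 and 4.6, we obtain the main result.

**Theorem 4.7** From a 3-CNF formula $\varphi$ with $\nu$ variables and $\mu$ clauses, one can construct in polynomial time a rational pair $(q^*,M)$ of order $\nu+\mu+15$ such that:

(i) $M$ is semimonotone.

(ii) If $\varphi$ is satisfiable, the Lemke algorithm with covering vector $e$ finds a solution of $\mathbf{LCP}(q,M)$ for every $q$.

(iii) Every solution of $\mathbf{LCP}(q^*,M)$ yields a satisfying assignment of $\varphi$ in polynomial time.

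In particular, $(\mathbf{E_0}\cap\mathbf{Lem}(e))$-**LCP** is NP-hard.

**Corollary 4.8** The problem $(\mathbf{E_0}\cap\mathbf{Lem}(e))$-**LCP** is not in TFNP, and hence not in PPAD, unless NP = coNP. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input length.

#### Proof

The first claim uses the argument of [13]. Run a supposed reduction on $(q^*,M)$, guess a solution of the resulting total problem, and map it back, enforcing the time bounds of both maps. If $\varphi$ is satisfiable, the promise holds and every valid guess produces a member of $\mathbf{SOL}(q^*,M)$. Otherwise this set is empty and the procedure must fail. A failure therefore certifies unsatisfiability.

The second claim follows from $n=\nu+\mu+15$ and the sparsification lemma [10]. ∎

## 5 PPADS-complete LCP Problems with Arbitrary Covering Vectors

Let $\mathbf O$ be the class of semimonotone matrices $M$ with the following property. Whenever $0\ne\bar u\in\mathbf{SOL}(0,M)$, and $S$ is an index set containing the support of $\bar u$ with $(M\bar u)_S=0$, all entries of the adjugate $\operatorname{adj}(M_{SS})$ are nonpositive. The adjugate of a $1\times1$ matrix is taken to be $(1)$. The condition is vacuous on $\mathbf{E_0}\cap\mathbf{R_0}$, so $\mathbf O$ contains that class.

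**Lemma 5.1** $\mathbf O\subseteq\mathbf{Lem}$, and $\mathbf O$-**LCP** belongs to PPADS.

#### Proof

We use Todd's orientation [17]. Take any $d>0$ and generic $q$, and put $\zeta=z-w$. On an edge of $\mathcal E$, let $S$ be the support of $z$ in its interior. Let $J$ have the columns of $M$ on $S$ and those of $I$ elsewhere. The edge satisfies $J\zeta+dz_0=-q$. Direct it along

$$(\Delta\zeta,\Delta z_0)=(\operatorname{adj}(J)d,\ -\det J),$$

which is nonzero by genericity.

At a vertex with $z_0>0$ and $\zeta_i=0$, only column $i$ of $J$ changes. By Cramer's formula, $\Delta\zeta_i$ does not depend on that column. Hence one edge enters the vertex and the other leaves it. The primary ray is directed inward from infinity.

A secondary ray has a recession direction $(\bar u,\bar u_0)\ge0$ with $0\ne\bar u\in\mathbf{SOL}(\bar u_0d,M)$. Semimonotonicity gives $\bar u_0=0$. Also $S$ contains the support of $\bar u$, and $(M\bar u)_S=0$. Therefore

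$$\Delta\zeta_S=\operatorname{adj}(M_{SS})\,d_S\le0,$$

and this ray is directed inward as well.

Thus every secondary ray is a source of the usual graph of the algorithm [2], and every sink has $z_0=0$. Both claims follow. ∎

For hardness, take a graph as in Section 2 on $\{0,\dots,\ell-1\}$, where $\ell\ge2$ is a power of two and $0$ is the given source. We encode it by a planar map, in the manner of [9] and [4].

Divide $[0,\ell]^2$ into unit tiles, indexed by their lower left corners. For each arc $i\to j$, send one unit of flow horizontally from tile $(i,i)$ to tile $(j,i)$, and then vertically to tile $(j,j)$. Send one further unit into tile $(0,0)$ from outside. Each side between tiles carries at most one unit, and its flow is computable in polynomial time. The *excess* of a tile, its inflow minus its outflow, is $+1$ at sinks, $-1$ at sources other than $0$, and zero elsewhere.

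Let $\Lambda$ be the closed polygon through $(1,1),(-1,1),(-1,-1),(1,-1)$, in that order. Define $H=(H_1,H_2)$ on the sides of the tiles as follows.

- On an inner side carrying flow, $H$ runs once through $\Lambda$ at constant speed, as the side is traversed counterclockwise around the receiving tile.
- On the two outer sides of tile $(0,0)$ together, $H$ does the same, so that $H(0,0)=(-1,-1)$.
- On every other side, $H=(1,1)$.

The winding number of $H$ around a tile equals its excess. There are finitely many boundary patterns. For each, fix a continuous piecewise linear extension to the tile, with rational data. For excess zero, choose it without zeros. For excess $\pm1$, choose it with exactly one zero, near which it is affine with determinant of that sign. Such extensions exist because loops in $\mathbb R^2\setminus\{0\}$ with equal winding numbers are homotopic.

Fix also a continuous piecewise linear function $H_3$, again by tile pattern, that equals $-1$ outside the interiors of the sink tiles and is positive at their zeros. Appendix C gives a polynomial-size network that computes $H_1,H_2,H_3$ exactly on the square.

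Put $\eta=(\omega,\omega^2)$. For small $\omega>0$, the solutions of $H(\xi)=\eta$ are the points $\xi^0+H'(\xi^0)^{-1}\eta$, where $\xi^0$ is a zero of $H$. The signs of $H_3$ and $\det H'$ at these points are the same as at $\xi^0$.

We can also ensure that every gate is affine near these points. Each gate, together with each on/off pattern of the earlier gates, defines at most one line on which the gate can break. The coefficients of that line have polynomial bit length. Substituting one of the points into its equation gives a nonzero polynomial in $\omega$ of degree at most two, again with coefficients of polynomial bit length. Hence $\omega=2^{-k}$ avoids all these lines for a polynomially bounded $k$.

Append the gates

$$o_i=(\ell-\xi_i+H_i-\eta_i)^+\quad(i=1,2),\qquad T=H_3^+,$$

and multiply the constant term of every argument by a new variable $r$. Define $M$ by the following rows.

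| Variable | Corresponding entry of $Mz$ |
|---|---|
| $r$ | $T$ |
| $\xi_i$ | $\xi_i+o_i-\ell r$ |
| a gate $y$ | $y$ minus its argument |

Let $q^*$ have entry $-1$ in row $r$ and zeros elsewhere.

**Lemma 5.2** $M\in\mathbf O$, and every solution of $\mathbf{LCP}(q^*,M)$ identifies a sink of the graph.

#### Proof

Let $0\ne z\ge0$. If $r>0$, then $(Mz)_r\ge0$. If $r=0$, then $z_i(Mz)_i>0$ for a positive coordinate of $\xi$ or, when $\xi=0$, for the first positive gate. Thus $M\in\mathbf{E_0}$. The same observation shows that every nonzero solution for $q=0$ or $q=q^*$ has $r>0$.

Divide such a solution by $r$. The gates then take their network values, and $\xi_i=(\ell-o_i)^+\in[0,\ell]$. Hence $\xi$ is the projection of $\xi-H(\xi)+\eta$ onto the square. This is impossible on the boundary:

- Where $H=(1,1)$, it would require $\xi=0$, but $H(0,0)=(-1,-1)$.
- At the origin, it would require $H\ge\eta$.
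- Elsewhere on the left side of tile $(0,0)$, it requires $H_2=\eta_2$ and $H_1\ge\eta_1$. There $H_2=\eta_2$ implies $H_1=-1$. The bottom side is symmetric.

So $\xi$ is interior and $H(\xi)=\eta$. For $q=q^*$, row $r$ gives $T>0$, so $\xi$ lies in a sink tile.

Now let $0\ne\bar u\in\mathbf{SOL}(0,M)$, with $r=1$. Then $T=0$, so $\xi$ lies in a source tile and $H_3(\xi)=-1$. Any set $S$ in the definition of $\mathbf O$ contains $r,\xi_1,\xi_2,o_1,o_2$ and excludes $T$.

Every gate is affine near $\xi$. If a gate's argument vanishes at $\xi$, it must therefore vanish identically nearby. Consequently, the gradient of each gate in $S$ equals the gradient of its argument, and each gate outside $S$ has gradient zero. Eliminating the unit triangular block of gates turns row $\xi_i$ into the gradient of $\xi_i+o_i$, which is the gradient of $H_i$. With $S'=S\setminus\{r\}$, this gives

$$\det M_{S'S'}=\det H'(\xi)<0.$$

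Row $r$ of $M_{SS}$ is zero, so only column $r$ of its adjugate can be nonzero. That column lies in the kernel of $M_{SS}$, which is spanned by $\bar u_S$, and its entry in row $r$ is $\det M_{S'S'}$. It is therefore a negative multiple of $\bar u_S$. ∎

Lemmas 5.1 and 5.2 give

**Theorem 5.3** $\mathbf O$-**LCP** is PPADS-complete. Consequently, $(\mathbf{E_0}\cap\mathbf{Lem})$-**LCP** is PPADS-hard, and it is not in PPAD unless PPAD = PPADS.

## 6 Discussion

For semimonotone matrices, the complexity depends on which guarantee is made about the algorithm.

| Guarantee | Complexity |
|---|---|
| Every secondary ray implies that there is no solution | In PPAD [1] |
| $M\in\mathbf O$, so every secondary ray is a source | PPADS-complete |
| A solution is found for all $q$ and all $d>0$ | PPADS-hard |
| A solution is found for all $q$ with $d=e$ | NP-hard |

The same bounds limit reduction by perturbation. By [1, Theorem 4.4], a semimonotone class that is reducible by a polynomial-time computable diagonal perturbation has its LCP in PPAD. Hence [1, Theorem 4.3] cannot be extended to $\mathbf{E_0}\cap\mathbf{Lem}(e)$ unless NP = coNP. It cannot be extended to $\mathbf O$ unless PPAD = PPADS.

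Since $\mathbf{Lem}(e)\subseteq\mathbf Q\subseteq\mathbf{Q_0}$, Conjecture 1 of [1] implies NP = coNP. The obstruction lies among the semimonotone $\mathbf Q$-matrices outside $\mathbf{R_0}$, whose existence was shown by Jeter and Pye [11].

The proof in Section 4 depends on the covering vector. Identity (2) builds $d$ into $M$, and this is what makes the network a function of the single parameter $\tau$. Two questions remain.

**Question 1.** Is $(\mathbf{E_0}\cap\mathbf{Lem})$-**LCP** NP-hard, or does it belong to PPADS?

**Question 2.** Does Theorem 4.7 hold with $M$ copositive?

#### References

[1] I. Adler and S. Verma. "The Linear Complementarity Problem, Lemke Algorithm, Perturbation, and the Complexity Class PPAD," manuscript, 2011.

[2] I. Adler and S. Verma. "A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games," arXiv:1302.0067, 2013.

[3] P. Beame, S. Cook, J. Edmonds, R. Impagliazzo, and T. Pitassi. "The relative complexity of NP search problems," *Journal of Computer and System Sciences*, 57, 1998.

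[4] X. Chen and X. Deng. "On the complexity of 2D discrete fixed point problem," *Theoretical Computer Science*, 410, 2009.

[5] S.J. Chung. "NP-completeness of the linear complementarity problem," *Journal of Optimization Theory and Applications*, 60, 1989.

[6] R.W. Cottle, J.-S. Pang, and R.E. Stone. *The Linear Complementarity Problem*, Academic Press, 1992.

[7] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani. "The complexity of gradient descent: CLS = PPAD ∩ PLS," *Proc. STOC*, 2021.

[8] P.W. Goldberg, C.H. Papadimitriou, and R. Savani. "The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions," *ACM Transactions on Economics and Computation*, 1, 2013.

[9] M.D. Hirsch, C.H. Papadimitriou, and S.A. Vavasis. "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, 5, 1989.

[10] R. Impagliazzo, R. Paturi, and F. Zane. "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, 63, 2001.

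[11] M.W. Jeter and W.C. Pye. "An example of a nonregular semimonotone Q-matrix," *Mathematical Programming*, 44, 1989.

[12] A. Kontogiannis, I. Panageas, V. Pollatos, and J. Yan. "Finding a positive index Nash equilibrium is PPADS-complete," arXiv:2609.23879, 2026.

[13] N. Megiddo and C.H. Papadimitriou. "On total functions, existence theorems and computational complexity," *Theoretical Computer Science*, 81, 1991.

[14] R. Mehta. "Constant rank bimatrix games are PPAD-hard," *Proc. STOC*, 2014.

[15] C.H. Papadimitriou. "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences*, 48, 1994.

[16] M. Telgarsky. "Benefits of depth in neural networks," *Proc. COLT*, 2016.

[17] M.J. Todd. "Orientation in complementary pivot algorithms," *Mathematics of Operations Research*, 1, 1976.

# Appendices

## A Classes of Matrices

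- $M\in\mathbf{E_0}$ (semimonotone) if every $0\ne z\ge0$ has an index with $z_i>0$ and $(Mz)_i\ge0$. This implies $\mathbf{SOL}(q,M)=\{0\}$ for all $q>0$.
- $M$ is copositive if $z^TMz\ge0$ for all $z\ge0$.
- $M\in\mathbf{P_0}$ if no principal minor is negative.
- $M\in\mathbf{R_0}$ if $\mathbf{SOL}(0,M)=\{0\}$.
- $M\in\mathbf Q$ if $\mathbf{LCP}(q,M)$ is solvable for every $q$.
- $M\in\mathbf{Q_0}$ if $\mathbf{LCP}(q,M)$ is solvable whenever its linear inequalities are feasible.

## B Non-degeneracy

The lexicographic rule performs the pivots for $q(t)=q+(t,t^2,\dots,t^n)^T$, for all sufficiently small $t>0$ (see [6]). This curve meets any hyperplane in finitely many points, so $q(t)$ is generic for small $t$. A complementary basis that is feasible for all small $t>0$ is also feasible at $t=0$. Success for every generic right-hand side therefore implies success for every right-hand side.

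## C Exact Evaluation of the Planar Map

We use the median device of [7] to remove the errors caused by extracting binary digits with continuous gates.

**Lemma C.1** A network computing $H_1,H_2,H_3$ on $[0,\ell]^2$ can be constructed in polynomial time. Its outputs are affine functions of its inputs and gates.

#### Proof

Networks compute maxima and minima. They can therefore simulate Boolean circuits, and can compute any fixed continuous piecewise linear function on a rectangle.

The expression $\min\{1,(10(x-2^k)+1)^+\}$ equals $1$ for $x\ge2^k$ and $0$ for $x\le2^k-1/10$. Repeated comparison and subtraction thus gives the binary digits of $\lfloor x\rfloor$ for $0\le x<2\ell$, provided that the fractional part of $x$ is at most $9/10$.

For each $\sigma\in\{0,\frac15,\frac25,\frac35,\frac45\}$, apply this procedure to $\xi_1+\sigma$ and $\xi_2+\sigma$. Each coordinate violates the proviso for at most one $\sigma$. So at least three shifts give the correct integer parts $(i,j)$.

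For such a shift, $\xi$ lies in the intersection of the square with $[i-1,i+1]\times[j-1,j+1]$. On this rectangle, each desired output is one of finitely many fixed functions $G_k$ of $\xi-(i,j)$. A Boolean circuit computes bits $b_k$ indicating which one applies. Let $c$ bound the absolute values of the networks for the $G_k$ on $[-1,1]^2$. The desired output is then

$$\max_k\,\big(G_k-2c(1-b_k)\big).$$

At least three of the five results are correct, so their median is correct. ∎
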